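\documentclass[a4paper,12pt]{article}

\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\re}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cov}{\mathcal{N}}
\newcommand{\lip}{\mathcal{L}}
\newcommand{\mix}{\mathcal{L}^{\times}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Opt}{Opt}
\newenvironment{pf}[1]{\begin{proof}[\normalfont\bfseries Proof of #1]}{\end{proof}}

\begin{document}

\title{A Dimension Law for Generic Cooperative Ergodic Games on Shifts of Finite Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let each of $T$ and $S$ be a shift of finite type with its usual metric, or a linear expanding map of the circle. In the cooperative ergodic game, or ergodic transport problem, two players maximize $\int A\,d\pi$ over the plans $\pi$ whose marginals $\mu$ and $\nu$ are invariant for $T$ and $S$. We prove that, for a Baire generic Lipschitz payoff $A$, the optimal plan and its marginals have the same Hausdorff dimension:
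$$\dim\mu=\dim\nu=\dim\pi .$$
With $n$ such players, the dimension of the plan is the largest dimension of a marginal, and this largest value is attained at least twice. For copies of one Bernoulli shift, the dimension vectors that occur are dense among those allowed by this rule. Morris's generic zero entropy theorem for these maps is the case where the partner's space is a point. The law comes from a comparison of covering numbers, up to constants and at all scales, in which only one player needs a dynamics. We also show that if the payoff is generic among those satisfying Souza's mixed Lipschitz condition, then both marginals have zero entropy.
\end{abstract}

\section{Introduction}

In an ergodic game, as introduced by Souza \cite{So}, each player has a dynamical system and uses its invariant measures as strategies. Suppose there are two players, with maps $T:X\to X$ and $S:Y\to Y$. If they do not communicate, payoffs are integrated against the product of their strategies. If they cooperate, they may use any {\it plan}, that is, any probability $\pi$ on $X\times Y$ whose marginals $\mu$ and $\nu$ are invariant for $T$ and $S$. Given a common payoff $A:X\times Y\to\re$, they look for a plan that maximizes
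$$\int_{X\times Y}A(x,y)\,d\pi(x,y).$$
In the hierarchical version, which closes \cite{So} and is left there for future study, the first player has already chosen $\mu$.

These are the two problems of ergodic transport of Lopes and Mengue \cite{LM}, who proved duality theorems, proved generic uniqueness for fixed $\mu$, and asked what the properties of the optimal plans are. Generic uniqueness is also known for optimization over jointly invariant measures with linear constraints \cite{GM}. For a single player, which is ergodic optimization, much more is known about the typical solution. Morris \cite{Mo} proved that it has zero entropy, and Contreras \cite{Co} proved that for expanding maps it is periodic. Our aim is to find the law that takes the place of Morris's theorem when players cooperate.

We work with shifts of finite type and with the maps $x\mapsto dx$ of the circle. Zero entropy is no longer generic, because one player can hold a complicated strategy of the other in place. What remains true is that this requires an equally complicated strategy. For a generic Lipschitz payoff we prove (theorem \ref{dimension}) that
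\begin{equation}\label{law}
\dim\mu=\dim\nu=\dim\pi ,
\end{equation}
where $\dim$ is Hausdorff dimension. No relation between the two maps is assumed. For instance, if $T$ and $S$ multiply by $2$ and by $3$, and the marginals of a generic optimal plan are ergodic, then $h(\mu)/\log2=h(\nu)/\log3$. With $n$ players, the strategies $\mu_1,\dots,\mu_n$ satisfy
$$\dim\mu_i\le\max_{j\neq i}\dim\mu_j\quad\mbox{for all }i,\qquad\quad\dim\pi=\max_i\dim\mu_i .$$
The bound is a maximum and not a sum, so many partners of small dimension cannot sustain a strategy of larger dimension.

Behind these inequalities is a finer one (theorem \ref{covering}). At every scale, the number of small sets needed to cover most of the positive entropy part of a strategy is at most a constant times the number needed for the partners. Here the partners may play on arbitrary compact metric spaces, with arbitrary compact sets of strategies, so the hierarchical game is included. We also find a role for the mixed Lipschitz condition that Souza used for thermodynamic games: in the space of payoffs satisfying it, zero entropy is generic again (theorem \ref{zero}).

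The proofs in \cite{Mo,Co} approximate the optimal measure by periodic orbits, using a theorem of Bressaud and Quas \cite{BQ}. Here a competitor must also be coupled to the partners' strategies, with an exponentially small loss, and we proceed differently. We lower the entropy of one strategy by a fixed amount without changing the frequencies of words of length $N$. This can be done in many ways, with one free sign for each long word that branches on both sides. The partners impose one equation for each set in their coverings. If there are many more signs than equations, a nonlinear version of the rounding argument of Beck and Fiala \cite{BF} solves all the equations exactly. A small change of the payoff then makes the entropy jump, which cannot happen at a generic payoff. Neither periodic orbits nor duality are used.

Generic always means residual. We make no claim about measure-theoretic typicality or about nonlinear expanding maps.

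The second section sets up the games. The third proves the covering inequality and the zero entropy theorem, and the fourth deduces the dimension law. The last section shows that the law is sharp for Bernoulli shifts, and gives an example in which the covering inequality says more than dimension does.

\section{Ergodic transport and games}

Let $n\ge2$. Player $i\in\{1,\dots,n\}$ has a compact metric space $X_i$ and a non-empty weak-* compact set $\mathcal K_i$ of Borel probabilities on $X_i$, called {\it strategies}. Products of metric spaces carry the sum of the metrics.

\begin{definition}
Player $i$ is dynamical if $\mathcal K_i$ is the set $\M_{T_i}(X_i)$ of all invariant probabilities of a map $T_i$ of one of the following kinds.
\begin{enumerate}
\item[a)] $T_i$ is the shift on a one-sided shift of finite type $X_i$, with $\dist(x,x')=\theta_i^k$, where $0<\theta_i<1$ and $k$ is the length of the longest common prefix of $x$ and $x'$.
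\item[b)] $X_i=\re/\mathbb Z$ and $T_i(x)=d_ix$ for an integer $d_i\ge2$. In this case we put $\theta_i=1/d_i$.
\end{enumerate}
\end{definition}

In both cases the entropy $h(\mu)$ is affine and upper semicontinuous in $\mu$ (see \cite{Wa}). We write $h(x)$ for the entropy of the ergodic measure for which $x$ is a generic point, with $h(x)=0$ if there is none, and we put $X_i^+=\{x: h(x)>0\}$. This is an invariant Borel set, and $h(\mu)=\int h(x)\,d\mu(x)$.

A {\it plan} is a probability $\pi$ on $X=X_1\times\dots\times X_n$ whose $i$-th marginal $\mu_i$ lies in $\mathcal K_i$ for every $i$. Plans form a compact set. We denote by $\Opt(A)$ the set of plans that maximize $\int A\,d\pi$. The two main examples are:
\begin{itemize}
\item[a)] the {\it cooperative game}, in which all players are dynamical;
\item[b)] the {\it hierarchical game}, in which $n=2$, $\mathcal K_1=\{\mu\}$ for some probability $\mu$, and player 2 is dynamical.
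\end{itemize}

We use two Banach spaces of payoffs. The first is the space $\lip$ of Lipschitz functions on $X$, with the norm $\|A\|=\sup|A|+\Lip(A)$. Since the $\theta_i$ are arbitrary, this includes H\"older payoffs on shifts. The second is the space $\mix$ of those $A\in\lip$ that satisfy Souza's condition
\begin{equation}\label{condition}
|A(x,y)-A(x',y)-A(x,y')+A(x',y')|\le C_A\dist(x,x')\dist(y,y')
\end{equation}
whenever $y$ stands for the variable of one player and $x$ for all the others. Its norm is $\|A\|+C_A$, with $C_A$ the least such constant. A Lipschitz function of the variable of a single player has the same norm in both spaces.

For a dynamical player $i$, let
$$e_i(A)=\max\{h(\mu_i):\pi\in\Opt(A)\}.$$

\begin{definition}
Let $\mathcal E$ be $\lip$ or $\mix$. A payoff $A$ is regular in $\mathcal E$ if it has a unique optimal plan and, for each dynamical player $i$, the function $e_i:\mathcal E\to\re$ is continuous at $A$.
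\end{definition}

The next lemma uses standard arguments (compare \cite{LM}).

\begin{lemma}\label{regular}
The regular payoffs form a residual subset of $\mathcal E$.
\end{lemma}

\begin{pf}{lemma \ref{regular}}
The map $\Opt$ has closed graph. So $A\mapsto\max_{\Opt(A)}\Phi$ is upper semicontinuous for any upper semicontinuous function $\Phi$ on plans. In particular $e_i$ is upper semicontinuous, and hence continuous at the points of a residual set.

Take a sequence $B_k$ of products of one-variable Lipschitz functions that separates probabilities on $X$. These functions lie in $\mix$. The oscillation of $\int B_k\,d\pi$ over $\Opt(A)$ is upper semicontinuous in $A$. It equals the jump at $t=0$ of the derivative of the convex function $t\mapsto\max_\pi\int(A+tB_k)\,d\pi$. A convex function has only countably many such jumps, so the oscillation vanishes on a dense $G_\delta$ set. Intersecting over $k$ gives uniqueness.
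\end{pf}

We denote by $W^1$ the Wasserstein-1 distance, so that $|\int A\,d\pi-\int A\,d\pi'|\le\Lip(A)W^1(\pi,\pi')$. Marginals will be corrected by the following remark.

\begin{lemma}\label{glue}
Let $\tilde\pi$ be a probability on $X$ with marginals $\tilde\mu_j$, and let $\mu_j$ be probabilities on $X_j$. There is a probability $\pi'$ with marginals $\mu_j$ and $W^1(\pi',\tilde\pi)\le\sum_jW^1(\mu_j,\tilde\mu_j)$.
\end{lemma}

\begin{pf}{lemma \ref{glue}}
Choose a point with law $\tilde\pi$. Move its coordinates independently, the $j$-th one by the transition kernel of an optimal coupling of $\tilde\mu_j$ and $\mu_j$.
\end{pf}

\section{Entropy and games}\label{sec:entropy}

Given a probability $\mu$, $r>0$ and $0<\delta<1$, let $\cov(\mu,r,\delta)$ be the least number of Borel sets of diameter at most $r$ whose union has measure at least $1-\delta$. We prove two results in this section.

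\begin{theorem}\label{covering}
Let $A$ be regular in $\lip$, with optimal plan $\pi$, and let player $i$ be dynamical. Let $E\subset X_i^+$ be an invariant Borel set with $\mu_i(E)>0$, and let $\mu_1^E,\dots,\mu_n^E$ be the marginals of $\pi$ conditioned on $\{x_i\in E\}$. Then for every $\delta\in(0,1)$ there is $C>1$ such that
\begin{equation}\label{ineq}
\cov(\mu_i^E,r,\delta)\le C\sum_{j\neq i}\cov\Big(\mu_j^E,\frac rC,\frac1C\Big)\qquad\mbox{for all }r>0 .
\end{equation}
\end{theorem}

\begin{theorem}\label{zero}
Let $A$ be regular in $\mix$. Then, in its optimal plan, the strategy of every dynamical player has zero entropy.
\end{theorem}

We need several lemmas. From here through lemma \ref{caseb}, $Y$ is a shift of finite type in an alphabet of $d\ge2$ symbols, with shift $S$ and parameter $\theta$, and $\nu$ is an invariant probability {\it almost all of whose ergodic components have positive entropy}. We write $\nu[w]$ for the measure of the cylinder of a word $w$. For any invariant $\nu'$, let $h_N(\nu')$ be the conditional entropy of $y_{N+1}$ given $y_1\dots y_N$. It decreases to $h(\nu')$.

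If $\nu[w]>0$, put
$$p(a|w)=\frac{\nu[aw]}{\nu[w]},\qquad q(b|w)=\frac{\nu[wb]}{\nu[w]}.$$
We call $w$ {\it $c$-branching} if there are symbols $a_w$ and $b_w$ with $p(a_w|w)$ and $q(b_w|w)$ in $[c,1-c]$. This is a quantitative form of the bispecial words of combinatorics on words.

\begin{lemma}\label{branching}
For every $\delta>0$ there are $c>0$ and $K\in\nat$ such that the following holds for all large $k$ and all $\lambda>0$. Suppose the words of length $k$ with measure at most $\lambda$ have total measure at least $\delta$. Then there are $N\in(k,k+K]$ and a set $\mathcal W$ of $c$-branching words of length $N-1$, each of measure at most $\lambda$, with total measure at least $c$.
\end{lemma}

\begin{pf}{lemma \ref{branching}}
Extend $\nu$ to two-sided sequences, and put
$$F^-=1-\max_a\nu(y_0=a\,|\,y_1,y_2,\dots),\qquad F^+=1-\max_b\nu(y_1=b\,|\,y_0,y_{-1},\dots).$$
Consider the invariant set of points whose whole orbit lies in $\{F^-=0\}$. On this set $y_0$ is almost surely a function of $y_1,y_2,\dots$. If the set had positive measure, $\nu$ conditioned on it would have zero entropy, against our hypothesis. The same applies to $F^+$. By recurrence, almost every orbit visits $\{F^->0\}$ at a negative time and $\{F^+>0\}$ at a positive time. So there are $J\in\nat$ and $c'\in(0,1/d)$ such that each of the inequalities
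$$\max_{0\le i\le J}F^-(S^{-i}y)>2c',\qquad\max_{0\le j\le J}F^+(S^{k+j}y)>2c'$$
fails with probability less than $\delta/8$. By invariance, $J$ and $c'$ do not depend on $k$.

Let $w_{ij}=y_{1-i}\dots y_{k+j}$ for $0\le i,j\le J$. By martingale convergence and invariance, the differences
$$1-\max_ap(a|w_{ij})-F^-(S^{-i}y),\qquad1-\max_bq(b|w_{ij})-F^+(S^{k+j}y)$$
tend to zero in probability as $k\to\infty$. For large $k$ they are all smaller than $c'$ in absolute value, outside a set of measure $\delta/4$.

Hence, with probability at least $\delta/2$, we have $\nu[y_1\dots y_k]\le\lambda$, and for some $(i,j)$ both $\max_ap(a|w_{ij})$ and $\max_bq(b|w_{ij})$ lie in $[1/d,1-c']$. Then $w_{ij}$ is $c'$-branching and $\nu[w_{ij}]\le\lambda$. One fixed pair $(i,j)$ works with probability at least $\delta/(2(J+1)^2)$. Let $c$ be the minimum of this number and $c'$, and take $N=k+i+j+1$ and $K=2J+1$.
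\end{pf}

Let $\mathcal W$ be a set of $c$-branching words of length $N-1$, where $N$ is larger than the lengths of the forbidden words that define $Y$. For $\xi\in[-1,1]^{\mathcal W}$ define a function on words of length $N+1$ by
$$t_\xi(awb)=1+\frac{\xi_w}2\Big(1_{a=a_w}-p(a_w|w)\Big)\Big(1_{b=b_w}-q(b_w|w)\Big)\quad\mbox{if }w\in\mathcal W,$$
and $t_\xi(awb)=1$ otherwise. Its values lie in $[1/2,3/2]$. Put
$$\nu_\xi[awb]=\nu[w]\,p(a|w)\,q(b|w)\,t_\xi(awb),$$
understood as zero if $\nu[w]=0$. The sum over $b$ is $\nu[aw]$ and the sum over $a$ is $\nu[wb]$. So these numbers define an invariant Markov measure $\nu_\xi$ of memory $N$. It agrees with $\nu$ on words of length $N$, and is therefore supported on $Y$. For $\xi=0$ we get the usual Markov approximation $\nu_0$ of $\nu$.

Fix $1\le L<N$. For a word $v$ of length $N+L$ we have
$$\nu_\xi[v]=\rho_\xi(v)\,\nu_0[v],\qquad\rho_\xi(v)=\prod_{s=1}^Lt_\xi(v_s\dots v_{s+N})\in[2^{-L},2^L].$$
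We also regard $\rho_\xi$ as a function on $Y$.

\begin{lemma}\label{twist}
We have
\begin{equation}\label{drop}
h_N(\nu_\xi)\le h_{N-1}(\nu)-\frac{c^4}8\sum_{w\in\mathcal W}\nu[w]\,\xi_w^2,
\end{equation}
\begin{equation}\label{markov}
\sum_{|v|=N+L}\big|\nu[v]-\nu_0[v]\big|\le\sqrt{2L\,(h_{N-1}(\nu)-h(\nu))}.
\end{equation}
\end{lemma}

\begin{pf}{lemma \ref{twist}}
We use Pinsker's inequality: relative entropy is at least half the square of the $\ell^1$ distance.

The difference $h_{N-1}(\nu)-h_N(\nu_\xi)$ is the mutual information of $a$ and $b$ given $w$, under $\nu_\xi$. Let $w\in\mathcal W$, $p=p(a_w|w)$ and $q=q(b_w|w)$. The $\ell^1$ distance between the law of $(a,b)$ given $w$ and the product of its marginals is
$$\frac{|\xi_w|}2\cdot2p(1-p)\cdot2q(1-q)\ge\frac{c^2|\xi_w|}2 .$$
This gives \eqref{drop}. On words of length $N+L$, the relative entropy of $\nu$ with respect to $\nu_0$ is $\sum_{s=0}^{L-1}(h_{N-1}(\nu)-h_{N+s}(\nu))$, which gives \eqref{markov}.
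\end{pf}

To lower the entropy we want most $\xi_w$ to be $\pm1$. The next lemma says that this is compatible with many exact constraints. Its bound does not depend on $N$.

\begin{lemma}\label{rounding}
Let $\Lambda_1,\dots,\Lambda_m$ be linear functionals on the space of real functions of words of length $N+L$. There is $\xi\in[-1,1]^{\mathcal W}$ such that $\Lambda_l(\rho_\xi)=\Lambda_l(1)$ for every $l$, and $|\xi_w|<1$ for at most $3d^L(m+1)$ words $w\in\mathcal W$.
\end{lemma}

\begin{pf}{lemma \ref{rounding}}
The equations hold at $\xi=0$. Take a solution with as many coordinates $\pm1$ as possible, and call the remaining words undecided.

Say that two words of length $N-1$ overlap if, for some $1\le s<L$, deleting the first $s$ symbols of one and the last $s$ symbols of the other gives the same word. A word overlaps at most $2d^L$ words. A word that overlaps itself has a period less than $L$, so there are at most $d^L$ of those.

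Suppose more than $d^L+m(2d^L+1)$ words are undecided. A greedy choice then gives $m+1$ undecided words, none of which overlaps itself or another chosen word. For each $v$, at most one factor of $\rho_\xi(v)$ involves these $m+1$ coordinates. So, with the other coordinates frozen, our $m$ equations are affine in $m+1$ variables, and they hold on a line through $\xi$. Moving along this line until some coordinate reaches $\pm1$ contradicts the choice of $\xi$.
\end{pf}

Now we bring in the partners. Write $X'=X_1\times\dots\times X_{n-1}$. Let $A$ be a Lipschitz function on $X'\times Y$, and let $\pi$ be a probability on this space with marginals $\mu_1,\dots,\mu_{n-1},\nu$. It is not assumed to be optimal.

\begin{definition}\label{def-red}
We say that $\pi$ is reducible for $A$ if there is $\gamma>0$ with the following property. For every $\varepsilon>0$ there are arbitrarily large $N$, and probabilities $\pi'$ with marginals $\mu_1,\dots,\mu_{n-1},\nu'$, such that $\nu'$ is invariant, $\nu'$ agrees with $\nu$ on words of length $N$, and
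$$h_N(\nu')\le h(\nu)-\gamma,\qquad\Big|\int A\,d\pi'-\int A\,d\pi\Big|\le\varepsilon\theta^N .$$
\end{definition}

We will use the following fact twice. Suppose two probabilities on $Y$ agree on words of length $N$, and are at $\ell^1$ distance at most $\eta$ on words of length $N+L$. Then they have a coupling that stays inside cylinders of length $N$ and has mean distance at most
\begin{equation}\label{coupling}
(\theta^L+\eta)\,\theta^N .
\end{equation}
To see this, match as much mass as possible inside the cylinders of length $N+L$, and the rest inside those of length $N$.

\begin{lemma}\label{casea}
Suppose there is $\delta\in(0,1)$ such that, for every $C>1$, some $r>0$ satisfies
$$\cov(\nu,r,\delta)>Cm,\qquad\mbox{where}\quad m=\sum_{j<n}\cov\Big(\mu_j,\frac rC,\frac1C\Big).$$
Then $\pi$ is reducible for $A$.
\end{lemma}

\begin{pf}{lemma \ref{casea}}
Let $c$ and $K$ be given by lemma \ref{branching}, and put $\gamma=c^5/32$. Fix $L$ and $0<\eta<2^{-L}$. We let $C\to\infty$. Then $r\to0$, because $m\ge1$. Below, $o(1)$ refers to this limit and is uniform in $\xi$.

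\medskip
{\it Step 1: the scale.} Let $k$ be the least integer with $\theta^k\le r$, and let $\lambda=1/(Cm)$. Fewer than $Cm$ words of length $k$ have measure larger than $\lambda$, so their total measure is less than $1-\delta$. Lemma \ref{branching} therefore gives $N$ and $\mathcal W$. Since $N\le k+K$, we have $r/C=o(1)\theta^N$.

For $j<n$ choose a family $\mathcal P_j$ of disjoint Borel subsets of $X_j$, of diameter at most $r/C$, whose union $X_j^0$ has measure at least $1-1/C$. We use $m$ sets in all. Let $\Omega=X_1^0\times\dots\times X_{n-1}^0\times Y$, and let $\sigma$ be the $Y$-marginal of the restriction of $\pi$ to $\Omega$. We have $\pi(\Omega)=1-o(1)$, so by \eqref{markov}
\begin{equation}\label{sigma}
\sum_{|v|=N+L}\big|\sigma[v]-\nu_0[v]\big|=o(1).
\end{equation}

{\it Step 2: reweighting $\pi$.} For a word $u$ of length $N$ with $\sigma[u]>0$, let
$$Z_\xi(u)=\frac1{\sigma[u]}\sum_{v\succ u}\rho_\xi(v)\,\sigma[v],$$
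where $v\succ u$ means that $v$ has length $N+L$ and begins with $u$. Since $\nu_\xi[u]=\nu_0[u]$, we have $\sum_{v\succ u}(\rho_\xi(v)-1)\nu_0[v]=0$. Hence
$$\sigma[u]\,|Z_\xi(u)-1|\le2^L\sum_{v\succ u}\big|\sigma[v]-\nu_0[v]\big|.$$
Call $u$ good if $\sigma[u]>0$ and the right side is at most $\eta\sigma[u]$. This does not depend on $\xi$. Let $\Omega'$ be the set of $(x,y)\in\Omega$ such that $y_1\dots y_N$ is good. By \eqref{sigma}, $\pi(\Omega')=1-o(1)$. Define
$$R_\xi(x,y)=\begin{cases}1+\rho_\xi(y)-Z_\xi(y_1\dots y_N)&\mbox{on }\Omega',\\1&\mbox{elsewhere,}\end{cases}$$
and $\tilde\pi=R_\xi\,\pi$. Let $\tilde\mu_j$ and $\tilde\nu$ be the marginals of $\tilde\pi$.

We have $R_\xi\ge2^{-L}-\eta>0$. By the definition of $Z_\xi$, $\tilde\nu[u]=\nu[u]$ for every word $u$ of length $N$. In particular $\tilde\pi$ is a probability. Moreover
$$\sum_{|v|=N+L}\big|\tilde\nu[v]-\nu_\xi[v]\big|\le\int|R_\xi-\rho_\xi|\,d\pi+2^L\sum_{|v|=N+L}\big|\nu[v]-\nu_0[v]\big|\le\eta+o(1).$$
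By \eqref{coupling},
\begin{equation}\label{close}
W^1(\tilde\nu,\nu_\xi)\le(\theta^L+\eta+o(1))\,\theta^N .
\end{equation}

{\it Step 3: the choice of $\xi$.} The function $R_\xi-1$ is the image of $\rho_\xi$ under a fixed linear map that sends $1$ to $0$. So lemma \ref{rounding} applies to the $m+1$ equations
$$\tilde\mu_j(P)=\mu_j(P)\quad(j<n,\ P\in\mathcal P_j),\qquad\int A\,d\tilde\pi=\int A\,d\pi .$$
Let $\xi$ be the solution it provides. The words with $|\xi_w|<1$ have total measure at most $3d^L(m+2)\lambda\le9d^L/C$. By \eqref{drop}, for large $C$,
$$h_N(\nu_\xi)\le h_{N-1}(\nu)-c^5/16\le h(\nu)-\gamma .$$

The measures $\tilde\mu_j$ and $\mu_j$ coincide outside $X_j^0$ and give the same mass to each $P\in\mathcal P_j$. So $W^1(\tilde\mu_j,\mu_j)\le r/C=o(1)\theta^N$. By \eqref{close} and lemma \ref{glue}, there is $\pi'$ with marginals $\mu_1,\dots,\mu_{n-1},\nu_\xi$ such that
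$$\Big|\int A\,d\pi'-\int A\,d\pi\Big|=\Big|\int A\,d\pi'-\int A\,d\tilde\pi\Big|\le\Lip(A)(\theta^L+\eta+o(1))\,\theta^N .$$
As $\gamma$ does not depend on $L$ or $\eta$, the lemma follows by taking $L$ large.
\end{pf}

Under Souza's condition a single equation suffices, whatever the partners play.

\begin{lemma}\label{caseb}
If $A$ satisfies \eqref{condition} for $x,x'\in X'$ and $y,y'\in Y$, then $\pi$ is reducible for $A$.
\end{lemma}

\begin{pf}{lemma \ref{caseb}}
Atoms of invariant measures are periodic, so $\nu$ has none. Hence $\lambda=\max_{|w|=k}\nu[w]$ tends to zero as $k\to\infty$. Apply lemma \ref{branching} with this $\lambda$ and $\delta=1/2$, to get $c$, $N$ and $\mathcal W$. Fix $L$ and let $k\to\infty$.

For a word $u$ of length $N$ and positive measure, let $\pi_u$ be the law of $x$ given $y\in[u]$. For $y\in[u]$ put $\psi(y)=\int A(x,y)\,d\pi_u(x)$. On each $[u]$ this function has Lipschitz constant at most $\Lip(A)$.

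\medskip
{\it Claim:} $\int\psi\,d\nu-\int A\,d\pi=o(1)\theta^N$.

\medskip
{\it Proof of the Claim:} The first term is the integral of $A$ against $\bar\pi=\sum_u\pi_u\times\nu|_{[u]}$. Choose $y_u\in[u]$, and put $B(x,y)=\theta^{-N}(A(x,y)-A(x,y_u))$ for $y\in[u]$. The pair $(x,u)$ has the same law under $\pi$ and $\bar\pi$, so we must show that $\int B\,d(\pi-\bar\pi)\to0$. We have $|B|\le\Lip(A)$, and $|B(x,y)-B(x',y)|\le C_A\dist(x,x')$ by \eqref{condition}. Take a finite Borel partition $\mathcal Q$ of $X'$ into sets of diameter at most $\eta$. Replacing $x$ by a fixed point of its cell, we get
$$\Big|\int B\,d(\pi-\bar\pi)\Big|\le2C_A\eta+\Lip(A)\sum_{Q\in\mathcal Q}\int\big|\pi(x\in Q\,|\,y)-\pi(x\in Q\,|\,y_1\dots y_N)\big|\,d\nu .$$
The sum tends to zero by martingale convergence, and $\eta$ is arbitrary. This proves the Claim.

\medskip
Choose $y_v\in[v]$ for each word $v$ of length $N+L$ with $\nu_0[v]>0$. Apply lemma \ref{rounding} to the single functional $\Lambda(\rho)=\sum_v\psi(y_v)\rho(v)\nu_0[v]$. The resulting $\xi$ satisfies
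$$\Big|\int\psi\,d\nu_\xi-\int\psi\,d\nu_0\Big|\le2\Lip(A)\theta^{N+L}.$$
By \eqref{markov} and \eqref{coupling}, $|\int\psi\,d\nu_0-\int\psi\,d\nu|\le\Lip(A)(\theta^L+o(1))\theta^N$. Thus $\pi'=\sum_u\pi_u\times\nu_\xi|_{[u]}$, which has marginals $\mu_1,\dots,\mu_{n-1},\nu_\xi$, satisfies
$$\Big|\int A\,d\pi'-\int A\,d\pi\Big|\le(3\Lip(A)\theta^L+o(1))\,\theta^N .$$
The words with $|\xi_w|<1$ have total measure at most $6d^L\lambda=o(1)$. So \eqref{drop} gives $h_N(\nu_\xi)\le h(\nu)-c^5/32$ for large $k$. Taking $L$ large finishes the proof.
\end{pf}

We return to the game. In the last lemma the dynamical player may be of either kind.

\begin{lemma}\label{reward}
Let $A$ be regular in $\mathcal E\in\{\lip,\mix\}$, with optimal plan $\pi$, and let player $n$ be dynamical. Let $E\subset X_n^+$ be an invariant Borel set with $\mu_n(E)>0$. Then $\pi^E=\pi(\,\cdot\,|\,x_n\in E)$ is not reducible for $A$. If $X_n$ is the circle, this is understood after lifting $\pi^E$ and $A$ by the expansion in base $d_n$.
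\end{lemma}

\begin{pf}{lemma \ref{reward}}
Write $\nu=\mu_n$, $\theta=\theta_n$ and $\alpha=\nu(E)$. Suppose $\pi^E$ is reducible with constant $\gamma$, and put $\beta=\alpha\gamma$. Given $s>0$, take $N$ large and $\pi'$ as in definition \ref{def-red}, with $\varepsilon=s^2$. Then
$$\pi^*=\pi+\alpha(\pi'-\pi^E)$$
is a plan, and $\int A\,d\pi^*\ge\int A\,d\pi-s^2\theta^N$. Let $\nu^*$ be its last marginal.

\medskip
{\it Claim:} There is a constant $M$, independent of $s$ and $N$, such that for large $N$ some function $g$ on $X_n$ satisfies $\|\theta^Ng\|\le M$ and
$$-\int g\,d\nu^*\le h(\nu)-\frac\beta2,\qquad h(\tilde\nu)\le-\int g\,d\tilde\nu\quad\mbox{for every invariant }\tilde\nu .$$

Assume the Claim, and let $A_s=A+s\theta^Ng(x_n)$. Its distance from $A$ in $\mathcal E$ is at most $sM$. If $\tilde\pi\in\Opt(A_s)$ has last marginal $\tilde\nu$, then
$$s\theta^N\int g\,d(\nu^*-\tilde\nu)\le\int A\,d(\tilde\pi-\pi^*)\le\int A\,d(\pi-\pi^*)\le s^2\theta^N .$$
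Hence $e_n(A_s)\le e_n(A)-\beta/2+s$. Letting $s\to0$ contradicts the continuity of $e_n$ at $A$.

\medskip
{\it Proof of the Claim for a shift:} We have $\nu^*=\alpha\nu'+\nu|_{E^c}$. Let $I$ indicate which of these two summands $y$ is drawn from. The pair $(I,y_1\dots y_N)$ has the same law as $(1_E,y_1\dots y_N)$ under $\nu$. So $H(I\,|\,y_1\dots y_N)\to0$ by martingale convergence, where $H$ denotes conditional entropy. Using that entropy is affine, we get
$$h_N(\nu^*)\le H(y_{N+1}\,|\,I,y_1\dots y_N)+H(I\,|\,y_1\dots y_N)\le h(\nu)-\beta+o(1).$$
Fix $\tau\in(0,1)$ with $-\log(1-\tau)\le\beta/8$, and put $M_0=\log(d/\tau)$. Define
$$G(y)=\log\Big((1-\tau)\frac{\nu^*[y_1\dots y_{N+1}]}{\nu^*[y_1\dots y_N]}+\frac\tau d\Big)\in[-M_0,0],$$
reading $0/0$ as $1/d$. Then $-\int G\,d\nu^*\le h(\nu)-3\beta/4$ for large $N$. As $e^G$ is a probability vector in $y_{N+1}$, we have $h(\tilde\nu)\le h_N(\tilde\nu)\le-\int G\,d\tilde\nu$ for all invariant $\tilde\nu$. Finally $\|\theta^NG\|\le2M_0$, because $G$ depends on $N+1$ symbols. So we can take $g=G$.

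\medskip
{\it Proof of the Claim for the circle:} Let $\iota:\{0,\dots,d-1\}^\nat\to\re/\mathbb Z$ be the expansion in base $d=d_n$. It is 1-Lipschitz for $\theta=1/d$. Invariant measures lift to invariant measures of the same entropy, uniquely except for an atom at $0\notin E$. Lift $\nu$ by sharing this atom equally between the fixed points $0^\infty$ and $(d-1)^\infty$. We keep the names $\nu$ and $\nu^*$ for the measures on the shift, and construct $G$ as above. For an integer $J$, let
$$g(z)=\min_y\big\{G(y)+M_0\,d^{N+1+J}\dist(z,\iota y)\big\}.$$
Then $\|\theta^Ng\|\le2M_0d^{J+1}$ and $-M_0\le g\circ\iota\le G$. The last inequality gives $h(\tilde\nu)\le-\int g\,d\tilde\nu$. It remains to choose $J$ so that $\int(G-g\circ\iota)\,d\nu^*\le\beta/4$ for large $N$.

Suppose the word $y_{N+2}\dots y_{N+1+J}$ is neither $0^J$ nor $(d-1)^J$. Then $\iota y$ is at distance at least $d^{-(N+1+J)}$ from the ends of its $d$-adic interval of generation $N+1$, so $g(\iota y)=G(y)$. For $N\ge J$, the remaining points other than the two fixed points have $\nu^*$-measure at most
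$$\nu[0^J]+\nu[(d-1)^J]-\nu\{0^\infty,(d-1)^\infty\}.$$
Fix $J$ so that this is less than $\beta/(16M_0)$. If the fixed points have zero $\nu$-measure, the same bound includes them and we are done. Otherwise $\nu^*[0^{N+1}]/\nu^*[0^N]\ge\nu\{0^\infty\}/\nu[0^N]\to1$, and likewise for the symbol $d-1$. So $G\ge-\beta/8-o(1)$ on both intervals adjacent to $0$, and $g(0)\ge-\beta/8-o(1)$. The fixed points then contribute at most $\beta/8+o(1)$ to the integral, which proves the Claim.
\end{pf}

\begin{pf}{theorem \ref{covering}}
We may suppose $i=n$. Almost every ergodic component of $\mu_n^E$ has positive entropy. If \eqref{ineq} fails for some $\delta$ and every $C$, then $\pi^E$ is reducible by lemma \ref{casea}, which contradicts lemma \ref{reward}. On the circle, \eqref{ineq} then also fails for the lift, because $\iota$ is 1-Lipschitz, and the same argument applies.
\end{pf}

\begin{pf}{theorem \ref{zero}}
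Suppose player $n$ is dynamical and $h(\mu_n)>0$. Then $E=X_n^+$ has positive measure. Condition \eqref{condition} is preserved by lifting. So $\pi^E$ is reducible by lemma \ref{caseb}, which contradicts lemma \ref{reward}.
\end{pf}

\section{Dimension and games}

The Hausdorff dimension $\dim\mu$ of a probability is the infimum of the Hausdorff dimensions of the sets of full measure. We also use Ledrappier's capacities (see \cite{Le,Yo})
$$\underline D(\mu)=\sup_{0<\delta<1}\liminf_{r\to0}\frac{\log\cov(\mu,r,\delta)}{\log(1/r)},\qquad\overline D(\mu)=\sup_{0<\delta<1}\limsup_{r\to0}\frac{\log\cov(\mu,r,\delta)}{\log(1/r)}.$$
The main result of the paper is the following.

\begin{theorem}\label{dimension}
Suppose all $n\ge2$ players are dynamical. There is a residual set $\mathcal G\subset\lip$ such that every $A\in\mathcal G$ has a unique optimal plan $\pi$, and
$$\dim\pi=\max_{1\le i\le n}\dim\mu_i ,$$
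where the maximum is attained by at least two players. In particular, \eqref{law} holds when $n=2$.
\end{theorem}

For the hierarchical game we get:

\begin{theorem}\label{hierarchical}
Let $\mu$ be any probability on a compact metric space $X_1$, let $\mathcal K_1=\{\mu\}$, and let the second of two players be dynamical. For a residual set of $A\in\lip$ the optimal plan is unique, and its second marginal $\nu$ satisfies
$$\frac{h(\nu)}{\log(1/\theta_2)}\le\dim\nu\le\underline D(\mu).$$
\end{theorem}

Thus $h(\nu)=0$ whenever $\underline D(\mu)=0$, for instance if $\mu$ is purely atomic, or is a zero entropy measure of a shift. When $X_1$ is a point this is the theorem of Morris \cite{Mo} for our maps.

We first recall some known facts (see \cite{Bi,Yo}).

\begin{lemma}\label{facts}
Let $\mu$ be a probability on a compact metric space.
\begin{enumerate}
\item[a)] Let $s>0$. Suppose that for every $k\ge2$ there are finitely many Borel sets $O_l$ with $\sum_l(\diam O_l)^s<2^{-k}$ whose union has measure at least $1-1/k$. Then $\dim\mu\le s$. In particular $\dim\mu\le\underline D(\mu)$.
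\item[b)] If $\mu$ is a strategy of a dynamical player with parameter $\theta$, then
$$\dim\mu=\underline D(\mu)=\overline D(\mu)=\frac{\operatorname{ess\,sup}_\mu h(x)}{\log(1/\theta)} .$$
\end{enumerate}
\end{lemma}

\begin{pf}{lemma \ref{facts}}
(a) The points that belong to infinitely many of the unions form a set of full measure and zero $s$-dimensional Hausdorff measure. The hypothesis holds for every $s>\underline D(\mu)$.

(b) By the Shannon--McMillan--Breiman theorem, $-\frac1k\log\mu[x_1\dots x_k]\to h(x)$ almost everywhere, with $d$-adic intervals as cylinders on the circle. Billingsley's lemma shows that $\dim\mu$ equals the last expression. If $t>\operatorname{ess\,sup}_\mu h$, the cylinders of length $k$ and measure at least $e^{-kt}$ number at most $e^{kt}$, and their total measure tends to one. So $\overline D(\mu)\le\dim\mu$, and (a) completes the proof.
\end{pf}

The dimension of the plan is controlled by a simpler count of equations.

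\begin{lemma}\label{thin}
For a residual set of $A\in\lip$, every $\pi\in\Opt(A)$ satisfies $\dim\pi\le\max_i\overline D(\mu_i)$.
\end{lemma}

\begin{pf}{lemma \ref{thin}}
Let $s>0$ be rational and $k\ge2$. Let $U_{s,k}$ be the set of payoffs for which there are finitely many open sets $O_l\subset X$ with $\sum_l(\diam O_l)^s<2^{-k}$ whose union has measure greater than $1-1/k$ for every optimal plan. This set is open, since the measure of a closed set is upper semicontinuous in the plan. So its boundary is nowhere dense. We will show that if some $\pi\in\Opt(A)$ has $\max_i\overline D(\mu_i)<s$, then $A$ is in the closure of $U_{s,k}$ for every $k$. By lemma \ref{facts}(a), the conclusion then holds outside the union of these boundaries.

Take $s'$ with $\max_i\overline D(\mu_i)<s'<s$, and let $\delta=1/(2nk)$. For small $r$, choose families $\mathcal P_i$ of at most $r^{-s'}$ disjoint Borel subsets of $X_i$, of diameter at most $r$, covering measure at least $1-\delta$. The boxes $P_1\times\dots\times P_n$, with $P_i\in\mathcal P_i$, have total $\pi$-measure at least $1-n\delta$.

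Multiply $\pi$ on each box by a non-negative constant, and leave it unchanged elsewhere. Require that the measures of the sets $\{x_i\in P\}$, for all $i$ and $P\in\mathcal P_i$, and the integral of $A$ stay the same. These are at most $nr^{-s'}+1$ linear equations, and they have a non-negative solution. By Carath\'eodory's theorem, they have one with at most $nr^{-s'}+1$ non-zero constants. Let $\tilde\pi$ be the resulting measure, and $R$ the union of the corresponding boxes. The total mass of the boxes is unchanged, so $\tilde\pi$ is a probability and $\tilde\pi(R)\ge1-n\delta$. Each marginal of $\tilde\pi$ is within $W^1$ distance $r$ of $\mu_i$. Lemma \ref{glue} gives a plan $\pi'$ with $W^1(\pi',\tilde\pi)\le nr$.

Let $\varepsilon>0$, $K>0$ and $B=\min\{\dist(\cdot,R),Kr\}$. If $\pi''\in\Opt(A-\varepsilon B)$, comparison with $\pi'$ gives
$$\int B\,d\pi''\le\int B\,d\pi'+\frac1\varepsilon\int A\,d(\pi-\pi')\le n\delta Kr+nr+\frac{nr\Lip(A)}\varepsilon .$$
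Therefore
$$\pi''\{\dist(\cdot,R)\ge Kr\}\le\frac1{2k}+\frac nK\Big(1+\frac{\Lip(A)}\varepsilon\Big).$$
Fix $K$, independently of $r$, so that this is less than $1/k$. Let the $O_l$ be the open $Kr$-neighbourhoods of the boxes of $R$. Then
$$\sum_l(\diam O_l)^s\le(nr^{-s'}+1)(n+2K)^sr^s,$$
which tends to zero with $r$. So for small $r$ we have $A-\varepsilon B\in U_{s,k}$ and $\|B\|\le2$. As $\varepsilon$ is arbitrary, $A$ is in the closure of $U_{s,k}$.
\end{pf}

\begin{pf}{theorems \ref{dimension} and \ref{hierarchical}}
Let $A$ be regular in $\lip$, and let $i$ be a dynamical player with $\dim\mu_i>0$. By lemma \ref{facts}(b), the set $E=X_i^+$ has measure $\alpha>0$, and $\dim\mu_i=\underline D(\mu_i^E)$. Since $\mu_j^E\le\mu_j/\alpha$, theorem \ref{covering} gives, for each $\delta$, a constant $C$ with
$$\cov(\mu_i^E,r,\delta)\le C\sum_{j\ne i}\cov\Big(\mu_j,\frac rC,\frac\alpha C\Big)\qquad\mbox{for all }r>0 .$$
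Take logarithms and let $r\to0$.

In the hierarchical game there is a single term on the right, and we get $\dim\nu\le\underline D(\mu)$. This is trivial if $\dim\nu=0$. The other inequality of theorem \ref{hierarchical} follows from lemma \ref{facts}(b).

In the cooperative game we get
$$\dim\mu_i\le\max_{j\ne i}\overline D(\mu_j)=\max_{j\neq i}\dim\mu_j$$
for every $i$. So the maximum is attained at least twice. Let $\mathcal G$ be the set of regular payoffs that satisfy the conclusion of lemma \ref{thin}. For them $\dim\pi\le\max_i\dim\mu_i$. The opposite inequality always holds, because the projections are Lipschitz.
\end{pf}

\section{Sharpness}

The common dimension in theorem \ref{dimension} need not be zero. For Bernoulli shifts, the theorem gives the only closed restriction on the dimensions of the strategies.

\begin{theorem}\label{sharp}
Suppose all players are dynamical, each with the full shift on $d\ge2$ symbols and the same parameter $\theta$. Let $\Delta=\log d/\log(1/\theta)$. When $A$ runs over any residual subset of $\mathcal G$, the closure of the set of vectors $(\dim\mu_1,\dots,\dim\mu_n)$ is
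$$\{t\in[0,\Delta]^n:\ \max_it_i\mbox{ is attained at least twice}\}.$$
\end{theorem}

We will build plans that are optimal for an open set of payoffs. Huang, Jenkinson, Xu and Zhang \cite{HJXZ} obtained such stability for Sturmian measures of beta-shifts by solving a cohomological equation on the support. We follow the same idea, and solve our equation with Gordin's decomposition \cite{Go}.

\begin{pf}{theorem \ref{sharp}}
One inclusion is theorem \ref{dimension}. For the other, we may suppose $t_1=t_2\ge t_i$ for all $i$.

For large $q$ consider the pattern $1\,2^q\,1\,(*^{q-1}1)^q$, of length $k=q^2+q+2$. The proportion of stars tends to one. So we can choose integers $k_1=k_2\ge k_i$ in $[0,q(q-1)]$ with each $k_i\Delta/k$ as close to $t_i$ as we wish. Keep $k_1$ stars and replace the others by $1$.

Let $Z$ be the set of sequences obtained by repeating the pattern periodically, shifting, and filling the stars arbitrarily. The word $2^q$ occurs exactly once per period, so the phase of $z\in Z$ is a locally constant function with values in $\mathbb Z/k\mathbb Z$. Let $m$ be the measure on $Z$ with uniform phase and independent uniform symbols at the stars. It is ergodic for the shift $T$ and has dimension $k_1\Delta/k$. For $i\ge3$, let $b_i:Z\to Z$ keep a fixed set of $k_i$ stars in each period and write $1$ at the others. This map is Lipschitz and commutes with $T$. The image of $m$ under it has dimension $k_i\Delta/k$.

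Let $\phi:Z\to Z$ add $1$ modulo $d$ to the first symbol if that symbol sits at a star, and do nothing otherwise. This map is Lipschitz and preserves $m$. Also $\phi^d=\mathrm{id}$, $T\circ\phi=T$, and the orbits of $\phi$ are the fibres of $T|_Z$. Write $\partial u=u\circ T-u$.

\medskip
{\it Claim:} Every Lipschitz $F:Z\to\re$ can be written as
$$F=\int F\,dm+\partial u-(\partial v)\circ\phi,$$
with $\Lip(u)$ and $\Lip(v)$ at most $K\Lip(F)$, where $K$ does not depend on $F$.

\medskip
{\it Proof of the Claim:} The conditional mean of $F$ given the phase is $\int F\,dm+\partial u_0$, for some function $u_0$ of the phase. Let $F_0$ be $F$ minus this conditional mean. Let $P$ be the operator that averages a function over the preimages of a point in $Z$. It preserves the property of having zero mean on every phase, and it contracts Lipschitz constants within phases by the factor $\theta$. So $w=\sum_{j\ge1}P^jF_0$ converges in the Lipschitz norm.

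The function $G=F_0-\partial w$ satisfies $PG=0$, that is, $\sum_{j=0}^{d-1}G\circ\phi^j=0$. Hence $v=\frac1d\sum_{j=0}^{d-1}j\,G\circ\phi^j$ satisfies
$$G=v\circ\phi-v=\partial v-(\partial v)\circ\phi .$$
Take $u=u_0+w+v$. Each step is linear and bounded in terms of $\Lip(F)$, and the Claim follows.

\medskip
Put $\Gamma(z)=(z,\phi z,b_3z,\dots,b_nz)$ and $R=\Gamma(Z)$. The image $\pi_0$ of $m$ under $\Gamma$ is a plan. Given $B\in\lip$, apply the Claim to $F=B\circ\Gamma$, and extend $u$ and $v$ to the full shift with the same Lipschitz constants. The function
$$B(x)-\int B\,d\pi_0-\partial u(x_1)+\partial v(x_2)$$
vanishes on $R$. Its Lipschitz constant is at most $K'\Lip(B)$, with $K'$ independent of $B$. Integrating it against any plan $\pi$ gives
\begin{equation}\label{stable}
\Big|\int B\,d\pi-\int B\,d\pi_0\Big|\le K'\Lip(B)\int\dist(\cdot,R)\,d\pi .
\end{equation}

Now let $A=B-\dist(\cdot,R)$ with $\Lip(B)<1/K'$. By \eqref{stable}, an optimal plan for $A$ must be supported on $R$. Applying \eqref{stable} to all Lipschitz functions, we see that it equals $\pi_0$. These payoffs form a non-empty open set, which meets every residual set. The dimension vector of $\pi_0$ is $(k_i\Delta/k)_i$, which is as close to $t$ as we wish.
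\end{pf}

The same payoffs show that theorem \ref{zero} is false with $\lip$ in place of $\mix$. With $n=2$ and $\mu=m$, they also give equality in theorem \ref{hierarchical} on an open set.

We end with an example where the dimensions agree but theorem \ref{covering} still gives an obstruction. Take full shifts on four and five symbols, with the same $\theta$, and the Bernoulli measures $\mu$ and $\nu$ with weights
$$\Big(\frac14,\frac14,\frac14,\frac14\Big)\qquad\mbox{and}\qquad\Big(\frac12,\frac18,\frac18,\frac18,\frac18\Big).$$
They have the same dimension, and they are isomorphic by Meshalkin's theorem \cite{Me}. Nevertheless, they are not the marginals of the optimal plan of any regular payoff in $\lip$.

Indeed, for fixed $C$ we have $\cov(\mu,\theta^k/C,1/C)=O(4^k)$. By the central limit theorem, the words of length $k$ with $\nu[w]\ge4^{-k}e^{-k^{1/4}}$ have total measure tending to $1/2$. So any $O(4^k)$ cylinders of length $k$ have total $\nu$-measure at most $1/2+o(1)$. Hence $4^{-k}\cov(\nu,\theta^k,1/4)\to\infty$, and \eqref{ineq} fails.

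\end{document}
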